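\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}

\begin{document}

\title{A short proof of the Zhuk--Martin theorem on Gap Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\mathbb{A}$ be a Gap Algebra, that is, a non-collapsible idempotent algebra on three elements with no $G$-set factor. Zhuk and Martin proved that if $\mathbb{A}$ is not $\alpha\beta$-projective for any $\alpha,\beta$, then $\Pol(\Delta)$ is collapsible for each finite $\Delta\subseteq\Inv(\mathbb{A})$. Starting, as they do, from Chen's semilattice operation, we give a short elementary proof. It shows that if the arities in $\Delta$ are at most $n$, where $n\geq 2$, then $\Pol(\Delta)$ is $n$-collapsible from each of two singleton sources. We also give two ternary relations whose idempotent polymorphisms are collapsible, but from no singleton source.
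\end{abstract}

\section{Introduction}

A finite algebra $\mathbb{A}$ has \emph{polynomially generated powers} (PGP) when the number of tuples needed to generate $\mathbb{A}^m$ is bounded by a polynomial in $m$. Two kinds of small generating set have been much studied. The algebra is \emph{collapsible} if its powers are generated by the tuples that are constant outside a bounded number of positions. It is \emph{switchable} if they are generated by the tuples that change value a bounded number of times when read from left to right. Zhuk \cite{ZhukGap} showed that a finite algebra is either switchable or needs exponentially many generators.

Both notions come from Chen's work \cite{ChenSink,ChenPGP} on the \emph{quantified constraint satisfaction problem} (QCSP), where they serve to eliminate universal quantifiers. Collapsibility implies switchability, and Chen found a $3$-element algebra for which the converse fails. It is a \emph{Gap Algebra}: an idempotent algebra on three elements that has no $G$-set as a factor and is not collapsible. He proved that every Gap Algebra is either switchable or $\alpha\beta$-projective for some $\alpha,\beta$, in which case it needs exponentially many generators \cite{ChenPGP}.

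Zhuk and Martin \cite{ZM} showed that here the difference between the two notions disappears on finite constraint languages. If a Gap Algebra $\mathbb{A}$ is not $\alpha\beta$-projective for any $\alpha,\beta$, then $\Pol(\Delta)$ is collapsible for every finite $\Delta\subseteq\Inv(\mathbb{A})$. Their proof sorts the co-ordinates of a non-projective operation into three classes, and extracts several binary and $4$-ary terms in an asymmetric and a symmetric case, each with subcases. An induction on essential relations, with further cases, then shows that an explicit operation preserves $\Delta$. The theorem reappears in \cite{CMZ} and in the journal paper \cite{CMMZ}, and we know of no substantially different proof. The paper \cite{CMZ} also treats algebras with a $G$-set factor, which we do not consider.

We give a proof that needs neither this analysis of terms nor essential relations. We ask which tuples are \emph{holes}, meaning that their complement is an invariant relation. Non-collapsibility supplies some holes, while non-projectivity supplies a tuple that is not one. Invariant relations act on holes as rewriting rules, so these two facts forbid three simple rules. This is enough to define the required polymorphism. The only result we import is Chen's theorem that a Gap Algebra has a certain semilattice term, which is also a standing assumption in \cite{ZM}.

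For relations of arity at most $n$, with $n\geq 2$, we obtain $n$-collapsibility from each of two singleton sources. The argument of \cite{ZM} gives this parameter, for $n\geq 3$, from at least one of the two. On the other hand, their polymorphism is given by a table and has smaller arity than ours.

Several ingredients are borrowed. Using the semilattice to restrict attention to two letters is from \cite{ChenPGP,ZM}. The near-unanimity count, that $n$ rows with one exception each leave one of $n+1$ columns untouched, is used in \cite{ZM}. Holes are relatives of the relations that describe cube term blockers \cite{MMM} and $\alpha\beta$-projectivity \cite{ZhukGap}, and the device of identifying co-ordinates in an extremal missing tuple appears in \cite{ZhukGap}. Ternary relations are chained like Boolean gates in \cite{Monsters}. Our polymorphism follows the standard way of solving constraints over a semilattice \cite{JCG}, which keeps the forced values and sends everything else to the top.

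Finally, \cite{ZM} closes with an algebra that is collapsible, though from no singleton source. In the last section we use holes to give such an example that is defined by two ternary relations.

\section{Preliminaries}

All algebras have domain $D=\{a,b,c\}$. We write tuples as words, and $\mathbf{x}(i)$ is the $i$th entry of $\mathbf{x}$. A non-empty word over $\{a,b\}$ is called \emph{Boolean}. The set $\Inv(\mathbb{A})$ of relations preserved by $\mathbb{A}$ is closed under primitive positive definitions, in which constants may be used when $\mathbb{A}$ is idempotent. The algebra of operations preserving a set of relations $\Delta$ is $\Pol(\Delta)$; we only ever use its idempotent operations. For $G\subseteq D^m\times D$ and $\mathbf{x}\in D^m$, put $G[\mathbf{x}]:=\{z:(\mathbf{x},z)\in G\}$.

We say $\mathbb{A}$ is \emph{$k$-collapsible from source $X\subseteq D$} if each power $\mathbb{A}^m$ is generated by the tuples in which, for some $x\in X$, all but at most $k$ entries equal $x$. If no source is named, it is $D$. \emph{Collapsible} means $k$-collapsible for some $k$.

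The original definition \cite{ChenSink}, used in \cite{ZM}, asks instead that for each $m\geq k$ there be a term $f$ and \emph{adversaries} $(A^j_1,\ldots,A^j_m)$, $1\leq j\leq r$, such that $f(A^1_i,\ldots,A^r_i)=D$ for all $i$. Here the $j$th adversary has $k$ entries $D$ and its other entries all equal $\{x_j\}$, for some $x_j\in X$. The two definitions agree (cf.\ \cite{LICS}). Such a term plainly generates $D^m$ from the permitted tuples. Conversely, write $(abc)^m=f(\mathbf{t}_1,\ldots,\mathbf{t}_r)$ with permitted tuples $\mathbf{t}_j\in D^{3m}$, let $A^j_i$ be the set of entries in the $i$th block of three of $\mathbf{t}_j$, and enlarge these sets as needed.

Let $\alpha,\beta$ be proper subsets of $D$ with $\alpha\cup\beta=D$ and $\alpha\cap\beta\neq\emptyset$. An algebra is \emph{$\alpha\beta$-projective} if each of its operations $f$ has a co-ordinate $i$ such that $\mathbf{x}(i)\in\alpha$ implies $f(\mathbf{x})\in\alpha$, and $\mathbf{x}(i)\in\beta$ implies $f(\mathbf{x})\in\beta$. For $\alpha=\{a,c\}$ and $\beta=\{b,c\}$, this says that $\mathbf{x}(i)=f(\mathbf{x})$ whenever $f(\mathbf{x})\in\{a,b\}$.

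Let $s$ be the semilattice operation with $s(x,x)=x$ and $s(x,y)=c$ for $x\neq y$. The \emph{join} of a non-empty set of tuples is the result of combining them all by $s$. We use two evident properties.
\begin{description}
\item[(S1)] A join has $e\in\{a,b\}$ in some position only if all the joined tuples do.
\item[(S2)] Every tuple $\mathbf{x}$ is the join of two Boolean tuples $\mathbf{x}',\mathbf{x}''$. If $\mathbf{x}$ differs from a tuple $\gamma$, then so does at least one of $\mathbf{x}',\mathbf{x}''$.
\end{description}
The hypothesis on $G$-sets enters only through the following result.

\begin{theorem}[Chen {\cite[Sections 6 and 7]{ChenSink}}; see also \cite{ChenPGP}]
\label{thm:chen}
If an idempotent algebra on three elements has no $G$-set as a factor and is not collapsible, then its elements can be named $a,b,c$ so that $s$ is a term operation.
\end{theorem}

\noindent\textbf{Throughout Sections~\ref{sec:holes} and~\ref{sec:arity}}: $\mathbb{A}$ is idempotent, has $s$ as a term operation, and is neither collapsible nor $\{a,c\}\{b,c\}$-projective. These assumptions are symmetric in $a$ and $b$.

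\section{Properties of holes in Gap Algebras}
\label{sec:holes}

A Boolean word $\gamma$ of length $m$ is a \emph{hole} if $D^m\setminus\{\gamma\}\in\Inv(\mathbb{A})$. A hole remains a hole when we permute its letters. It also remains one when we delete some but not all of them, as we may substitute constants.

\begin{lemma}
\label{lem:nonhole}
Some Boolean word is not a hole.
\end{lemma}
\begin{proof}
Let the $k$-ary operation $f$ violate $\{a,c\}\{b,c\}$-projectivity. For each $i\leq k$ choose $\mathbf{x}_i$ with $f(\mathbf{x}_i)=e_i\in\{a,b\}$ and $\mathbf{x}_i(i)\neq e_i$. In the matrix with rows $\mathbf{x}_1,\ldots,\mathbf{x}_k$, every column differs from $e_1\cdots e_k$ in its diagonal entry. Yet $f$ maps the columns to $e_1\cdots e_k$. \qed
\end{proof}

\begin{lemma}
\label{lem:holes}
For every $k\geq 1$, the words $ab^k$ and $ba^k$, and hence $b^k$ and $a^k$, are holes.
\end{lemma}
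\begin{proof}
By symmetry it suffices to treat $ab^k$. As $\mathbb{A}$ is not $(2k+1)$-collapsible, for some $m$ the tuples that are constant outside at most $2k+1$ positions generate a relation $R\neq D^m$. This relation is closed under permuting co-ordinates, and by (S2) it misses a Boolean tuple. Choose $a^pb^q\in D^m\setminus R$ with $q$ least. It is not a generator, so $p,q>2k+1$. We claim that the invariant relation
\[
H:=\{(x,\mathbf{y})\in D\times D^k \;:\; x^p\,\mathbf{y}\,\mathbf{y}\,b^{q-2k}\in R\}
\]
misses only $ab^k$. It certainly misses this word.

If $x=b$, then $x^p\mathbf{y}\mathbf{y}b^{q-2k}$ is a generator. If $x=c$, it is the join of the generators $b^{i-1}cb^{p-i}\mathbf{y}\mathbf{y}b^{q-2k}$, for $1\leq i\leq p$. If $x=a$ and $\mathbf{y}\neq b^k$, take $\mathbf{y}',\mathbf{y}''$ from (S2). Then our tuple is the join of $a^p\mathbf{y}'\mathbf{y}''b^{q-2k}$ and $a^p\mathbf{y}''\mathbf{y}'b^{q-2k}$. These are Boolean and have fewer than $q$ letters $b$, so they lie in $R$. \qed
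\end{proof}

For $e\in\{a,b\}$ and a Boolean word $\gamma$ of length $m$, say that the \emph{rule} $e\to\gamma$ holds if there is an invariant relation $G\subseteq D^m\times D$ with
\[
G[\gamma]=\{e\}
\qquad\mbox{and}\qquad
G[\mathbf{x}]\not\subseteq\{e\}\ \mbox{ for all Boolean } \mathbf{x}\neq\gamma .
\]
Of our standing assumptions, the next lemma uses only the presence of $s$.

\begin{lemma}
\label{lem:rewrite}
If $e\to\gamma$ holds, then replacing one letter $e$ of a hole by $\gamma$ gives a hole.
\end{lemma}
\begin{proof}
Let $G$ witness the rule. Then $G[\mathbf{x}]\not\subseteq\{e\}$ for every $\mathbf{x}\neq\gamma$, Boolean or not. Indeed, by (S2) we can pick $z'\in G[\mathbf{x}']$ and $z''\in G[\mathbf{x}'']$, not both equal to $e$, and then $e\neq s(z',z'')\in G[\mathbf{x}]$. Now let $e\delta$ be a hole, where $\delta$ may be empty. The formula
\[
\exists z\;\bigl(G(\mathbf{x},z)\wedge z\mathbf{y}\neq e\delta\bigr)
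\]
defines an invariant relation, and it fails exactly when $\mathbf{x}\mathbf{y}=\gamma\delta$. \qed
\end{proof}

\begin{corollary}
\label{cor:norules}
None of the rules $b\to a$, $a\to b$ and $a\to aa$ holds.
\end{corollary}
\begin{proof}
Applied repeatedly to the holes $b^{2k}$, $a^{2k}$ and $ab^k$, respectively, each rule would make $a^kb^k$ a hole for every $k$. Then all Boolean words would be holes, contrary to Lemma~\ref{lem:nonhole}. \qed
\end{proof}

\section{About relations of bounded arity}
\label{sec:arity}

Fix $n\geq 2$ and let $T:=\{a,b\}^{n+1}\setminus\{a^{n+1}\}$. We look for an operation that maps the tuples of $T$ to $a^{n+1}$ and preserves the invariant relations of arity at most $n$. Its arguments are indexed by $T$, so its inputs are functions $z:T\to D$, which we call \emph{rows}. A row $z$ is \emph{pinned to} $e\in\{a,b\}$ if there is an invariant relation $G\subseteq D^{n+1}\times D$ with
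\[
G[a^{n+1}]=\{e\}
\qquad\mbox{and}\qquad
z(\mathbf{v})\in G[\mathbf{v}]\ \mbox{ for all }\mathbf{v}\in T.
\]
For $1\leq i\leq n+1$, let $\mathbf{u}_i\in T$ be the word whose only $b$ is in position $i$.

\begin{lemma}
\label{lem:pinned}
If $z$ is pinned to $e$, then $z(\mathbf{u}_i)=e$ for all but at most one $i$.
\end{lemma}
\begin{proof}
Let $G$ pin $z$ to $e$, and suppose there are two exceptions, say $i=1,2$. Define $H(x,y,w):=G(x,y,a,\ldots,a,w)$. Then $H[aa]=\{e\}$, neither $H[ab]$ nor $H[ba]$ is contained in $\{e\}$, and $H[bb]\neq\emptyset$.
\begin{itemize}
\item If $e=b$, then $H(x,a,w)$ witnesses $b\to a$.
\item If $e=a$ and $H[bb]=\{a\}$, then $H(x,b,w)$ witnesses $a\to b$.
\item If $e=a$ and $H[bb]\neq\{a\}$, then $H$ witnesses $a\to aa$.
\end{itemize}
Each of these contradicts Corollary~\ref{cor:norules}. \qed
\end{proof}

Since $n+1\geq 3$, no row is pinned to both $a$ and $b$. We may therefore define
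\[
h(z):=\begin{cases} e & \mbox{if $z$ is pinned to $e$,}\\ c & \mbox{if $z$ is not pinned.}\end{cases}
\]
The constant row $e\in\{a,b\}$ is pinned to $e$ by $D^{n+1}\times\{e\}$, and the constant row $c$ is not pinned, by Lemma~\ref{lem:pinned}. Hence $h$ is idempotent. The row $\pi_i:\mathbf{v}\mapsto\mathbf{v}(i)$ is pinned to $a$ by $\{(\mathbf{x},w):w=\mathbf{x}(i)\}$, so $h(\pi_i)=a$ for every $i$.

\begin{lemma}
\label{lem:preserve}
The operation $h$ preserves every $\rho\in\Inv(\mathbb{A})$ of arity $r\leq n$.
\end{lemma}
\begin{proof}
Let $z_1,\ldots,z_r$ be rows with $(z_1(\mathbf{v}),\ldots,z_r(\mathbf{v}))\in\rho$ for all $\mathbf{v}\in T$. Let $P$ be the set of those $l$ for which $z_l$ is pinned, say to $e_l$ by $G_l$. As $|P|<n+1$, Lemma~\ref{lem:pinned} gives an $i$ with $z_l(\mathbf{u}_i)=e_l$ for all $l\in P$. Thus
\[
\rho':=\{\mathbf{y}\in\rho \;:\; \mathbf{y}(l)=e_l\mbox{ for all }l\in P\}
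\]
is non-empty. Let $\mathbf{t}\in\rho'$ be its join. We claim that $\mathbf{t}=(h(z_1),\ldots,h(z_r))$, for which we need only that $\mathbf{t}(j)=c$ whenever $j\notin P$.

Suppose that $\mathbf{t}(j)=e\in\{a,b\}$, and consider the invariant relation
\[
G(\mathbf{x},w):=\exists\mathbf{y}\;\Bigl(\rho(\mathbf{y})\wedge\mathbf{y}(j)=w\wedge\bigwedge_{l\in P}G_l(\mathbf{x},\mathbf{y}(l))\Bigr).
\]
The set $G[a^{n+1}]$ is the projection of $\rho'$ to co-ordinate $j$, which is $\{e\}$ by (S1). For $\mathbf{v}\in T$, the witness $\mathbf{y}=(z_1(\mathbf{v}),\ldots,z_r(\mathbf{v}))$ shows that $z_j(\mathbf{v})\in G[\mathbf{v}]$. So $G$ pins $z_j$, and $j\in P$. \qed
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\mathbb{A}$ be an idempotent algebra on $D$ with term operation $s$ that is neither collapsible nor $\{a,c\}\{b,c\}$-projective. Let $n\geq 2$, and let $\Delta\subseteq\Inv(\mathbb{A})$ consist of relations of arity at most $n$. Then $\Pol(\Delta)$ is $n$-collapsible from source $\{a\}$ and from source $\{b\}$, by means of idempotent operations.
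\end{theorem}
\begin{proof}
Both $s$ and $h$ are idempotent members of $\Pol(\Delta)$. Let $\mathbf{t}$ be a Boolean tuple with more than $n$ letters $a$, and select $n+1$ of them. For $\mathbf{v}\in T$, let $\mathbf{t}_{\mathbf{v}}$ be $\mathbf{t}$ with the selected letters overwritten by $\mathbf{v}$. Applying $h$ to $(\mathbf{t}_{\mathbf{v}})_{\mathbf{v}\in T}$ returns $\mathbf{t}$, because the selected positions carry the rows $\pi_i$ and the others carry constant rows. Each $\mathbf{t}_{\mathbf{v}}$ is Boolean and has fewer letters $a$ than $\mathbf{t}$.

By induction, the Boolean tuples of a given length are generated by those with at most $n$ letters $a$. By (S2), so are all tuples of that length. This is $n$-collapsibility from $\{b\}$, and the claim for $\{a\}$ follows by symmetry. \qed
\end{proof}

\begin{corollary}[Zhuk and Martin \cite{ZM}]
Let $\mathbb{A}$ be a Gap Algebra that is not $\alpha\beta$-projective for any $\alpha,\beta$. Then $\Pol(\Delta)$ is collapsible for every finite $\Delta\subseteq\Inv(\mathbb{A})$.
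\end{corollary}
\begin{proof}
Name the elements as in Theorem~\ref{thm:chen}, and apply Theorem~\ref{thm:main} with any $n\geq 2$ that bounds the arities in $\Delta$. \qed
\end{proof}

For these singleton sources, the parameter in Theorem~\ref{thm:main} cannot be lowered. The relation $D^n\setminus\{a^n\}$ is invariant by Lemma~\ref{lem:holes}, and it contains every $n$-tuple in which $b$ occurs. So its polymorphisms are not $(n-1)$-collapsible from $\{b\}$.

\section{Collapsibility without a singleton source}

We now drop the standing assumptions. For $e\in\{a,b\}$ let
\[
G_e:=\{(x,y,z)\in D^2\times\{e,c\} \;:\; x=y=e \mbox{ implies } z=e\},
\]
and let $\mathbb{B}$ be the algebra of idempotent polymorphisms of $\{G_a,G_b\}$. By (S1), $s$ is an operation of $\mathbb{B}$.

\begin{lemma}
The algebra $\mathbb{B}$ is $1$-collapsible from source $\{a,b\}$.
\end{lemma}
\begin{proof}
Let $g$ agree with $s$, except that $g(a,c)=a$ and $g(c,b)=b$. It takes the value $a$ only when its first argument is $a$, and it is the first projection on $\{a,c\}$. Hence it preserves $G_a$. The same reasoning with the second argument shows that it preserves $G_b$.

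From the permitted tuples, $s$ generates $\{a,c\}^m$ and $\{b,c\}^m$. Then $g$ gives all Boolean tuples, since $g(a^pc^q,c^pb^q)=a^pb^q$, and (S2) gives the rest. \qed
\end{proof}

\begin{lemma}
The algebra $\mathbb{B}$ is not collapsible from any singleton source.
\end{lemma}
\begin{proof}
The projection of $G_b$ to its last co-ordinate is $D\setminus\{a\}$, so $a$ is a hole of $\mathbb{B}$. The relation $G_a$ witnesses $a\to aa$, so by Lemma~\ref{lem:rewrite} every $a^m$ is a hole. For $m>k$, the tuple $a^m$ is therefore not generated by the tuples permitted for $k$-collapsibility from $\{b\}$ or from $\{c\}$. Exchanging $a$ and $b$ rules out $\{a\}$. \qed
\end{proof}

\begin{thebibliography}{10}

\bibitem{LICS}
C.~Carvalho, F.~Madelaine and B.~Martin.
From complexity to algebra and back: digraph classes, collapsibility and the PGP.
In \emph{LICS 2015}, 462--474.

\bibitem{CMMZ}
C.~Carvalho, F.~Madelaine, B.~Martin and D.~Zhuk.
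The complexity of quantified constraints: collapsibility, switchability and the algebraic formulation.
\emph{ACM Trans. Comput. Log.} (2023), doi:10.1145/3568397. arXiv:2106.13154.

\bibitem{CMZ}
C.~Carvalho, B.~Martin and D.~Zhuk.
The complexity of quantified constraints using the algebraic formulation.
In \emph{MFCS 2017}, 27:1--27:14. Full version: arXiv:1701.04086.

\bibitem{ChenSink}
H.~Chen.
The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case.
\emph{SIAM J. Comput.} 37(5) (2008), 1674--1701. arXiv:cs/0607106.

\bibitem{ChenPGP}
H.~Chen.
Quantified constraint satisfaction and the polynomially generated powers property.
\emph{Algebra Universalis} 65(3) (2011), 213--241.

\bibitem{JCG}
P.~Jeavons, D.~Cohen and M.~Gyssens.
Closure properties of constraints.
\emph{J. ACM} 44(4) (1997), 527--548.

\bibitem{MMM}
P.~Markovi\'c, M.~Mar\'oti and R.~McKenzie.
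Finitely related clones and algebras with cube terms.
\emph{Order} 29 (2012), 345--359.

\bibitem{ZhukGap}
D.~Zhuk.
The size of generating sets of powers.
\emph{J. Combin. Theory Ser. A} 167 (2019), 91--103.

\bibitem{ZM}
D.~Zhuk and B.~Martin.
Switchability and collapsibility of Gap Algebras.
arXiv:1510.06298 (2015).

\bibitem{Monsters}
D.~Zhuk and B.~Martin.
QCSP monsters and the demise of the Chen Conjecture.
In \emph{STOC 2020}, 91--104. arXiv:1907.00239.

\end{thebibliography}

\end{document}
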